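\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimality of the Proximal Gradient Method for Nonconvex Quadratic Problems
Under the Polyak-{\L}ojasiewicz Inequality and Its Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the linear rate of the proximal gradient method under the
Polyak-{\L}ojasiewicz (PL) inequality can be accelerated when the smooth part of
the objective is quadratic. In high dimension it cannot. Consider an $L$-smooth
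nonconvex quadratic over a known box, with PL constant $\mu$. If $\mu/L$ and
$\varepsilon$ are below an absolute constant, every randomized first-order method
needs $N=\Omega((L/\mu)\log(1/\varepsilon))$ sequential rounds in the worst case
to reduce the gap by the factor $\varepsilon$. This holds with $q$ gradient
evaluations per round, already in dimension $O(qN^2\log^3(qN))$. The proximal
gradient method is therefore optimal up to an absolute constant, although
$O(\sqrt{L/\mu}\log(1/\varepsilon))$ steps suffice once the constraint or the
negative curvature is removed. We prove the same bound under the residual variant
of the PL inequality, with a squared hinge regularizer. We also obtain the tight
randomized lower bound for finding stationary points of box-constrained quadratics.
\end{abstract}

\section{Introduction}\label{sect1}

This paper is about the number of gradient evaluations needed to solve
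\begin{equation}\label{pb}
\min_{x\in\R^d} F(x):=f(x)+h(x).
\end{equation}
Here $\nabla f$ is $L$-Lipschitz, $f$ may be nonconvex, $h$ is closed, proper and
convex, and the optimal value $F_*$ is attained. The standard algorithm is the
proximal gradient method (PGM),
\[
x^{t+1}=\mathrm{prox}_{\gamma h}\big(x^t-\gamma\nabla f(x^t)\big),\qquad
\mathrm{prox}_{h}(x):=\operatorname*{argmin}_{y}\Big\{h(y)+\tfrac12\|y-x\|^2\Big\}.
\]

Polyak \cite{polyak} showed that the PL inequality makes gradient descent converge
linearly without convexity. Kong, Jiang and He \cite{kjh} derived explicit rates
for the PGM under the PL inequality and under its residual variant (RPL), and chose
the step size that minimizes each rate. Cortild and Ketels \cite{ck} found the
exact PL rate for $\gamma\le 1/L$. All these rates amount to
$O((L/\mu)\log(1/\varepsilon))$ iterations, where $\mu\le L$ is the PL constant.
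Tuning the step size changes only the constant factor, which raises the question of
whether a different method can do essentially better.

For general smooth $f$ and $h=0$, Yue, Fang and Lin \cite{yfl} proved a lower bound
of the same order. The losses used in practice are much more regular than their
hard function, however, and regularity helps when $h=0$. Nesterov's method has a
local rate governed by $\sqrt{L/\mu}$ on $C^2$ PL functions \cite{fy}, and a
Lipschitz Hessian speeds up the search for stationary points \cite{cdhs18}. If $f$
is quadratic and bounded below, then it is convex. For convex $f$ and any $h$, the
PL inequality gives quadratic growth \cite{bnps}, and restarted acceleration needs
$O(\sqrt{L/\mu}\log(1/\varepsilon))$ steps \cite{fq}. One might therefore expect
acceleration for a nonconvex quadratic with a simple regularizer.

Lower bounds for quadratics face a particular difficulty. The usual randomized
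constructions \cite{cdhs20} make $f$ locally independent of the directions that the
method has not yet discovered. A quadratic cannot be built this way, because its
gradient at one random point already depends on every entry of the Hessian. Bounds
for randomized methods are known for principal component analysis \cite{ser} and
linear regression \cite{bhsw}. For composite problems, the recent preprint
\cite{barrier} shows that deterministic methods need $\Omega(\varepsilon^{-2})$
calls to find an $\varepsilon$-stationary point even when $f$ is quadratic.

Our main result is that no acceleration is possible, even when $f$ is quadratic and
$h$ is the indicator of a box. The lower bound applies to all randomized methods.
They may know $h$, compute without limit, and evaluate many gradients in parallel.
We assume that $L/\mu$ exceeds an absolute constant, and the dimension grows nearly
quadratically with the number of rounds. The hard quadratic contains a chain of
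sparse vectors hidden in Gaussian noise. The noise is strong enough in operator
norm to conceal the chain from matrix-vector products. On the box it is too weak to
create a spurious stationary point. Table~\ref{table} summarizes the outcome.

\begin{table}[h]
\centering\small
\caption{Order of the number of gradient evaluations, divided by
$\log(1/\varepsilon)$, in high dimension and for small $\mu/L$ and
$\varepsilon$.}\label{table}
\begin{tabular}{lllll}
\toprule
$f$ & $h$ & Inequality & Upper bound & Lower bound of order $L/\mu$\\
\midrule
convex & convex & PL & $\sqrt{L/\mu}$ \cite{bnps,fq} & false\\
quadratic & $0$ & PL & $\sqrt{L/\mu}$ \cite{bnps,fq} & false\\
$L$-smooth & $0$ & PL & $L/\mu$ \cite{polyak} & \cite{yfl}\\
quadratic & box indicator & PL & $L/\mu$ \cite{kjh} & Theorem~\ref{thm:PL}\\
quadratic & squared hinge & RPL & $L/\mu$ \cite{kjh} & Theorem~\ref{thm:RPL}\\
\bottomrule
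\end{tabular}
\end{table}

Sect.~\ref{sect2} fixes the oracle model and recalls the facts that we use.
Sect.~\ref{sect3} proves the lower bound under the PL inequality, and
Sect.~\ref{sect4} transfers it to the RPL inequality. Sect.~\ref{sect5} treats the
orthant, the $\ell_1$ norm and stationary points. Sect.~\ref{sect6} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator
norm, $d(x,X)$ for the distance to a set, and $\iota_X$ for its indicator function.
The orthogonal projection onto a subspace $V$ is $P_V$, and $\one$ is the all-ones
vector. We set $y_\pm=\max\{\pm y,0\}$ coordinatewise.

\section{Preliminaries}\label{sect2}

Except in the $\ell_1$ result, our instances belong to the following class.
\begin{condition}\label{con1}
The function $f$ is quadratic with $\|\nabla^2f\|\le L$, the function $h$ is
closed, proper and convex, and $F$ attains its minimum.
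\end{condition}

With $\partial F=\nabla f+\partial h$ and $d(0,\emptyset)=+\infty$, the PL
inequality reads
\begin{equation}\label{eq:PL}
d(0,\partial F(x))^2\ge2\mu(F(x)-F_*),\qquad\forall x\in\R^d.
\end{equation}
Let $\mathcal G_\gamma(x):=(x-\mathrm{prox}_{\gamma h}(x-\gamma\nabla f(x)))/\gamma$.
The RPL inequality \cite{lili,kjh} reads
\begin{equation}\label{eq:RPL}
\|\mathcal G_\gamma(x)\|^2\ge2\mu(F(x)-F_*),\qquad\forall x\in\R^d.
\end{equation}

\begin{definition}
A \emph{$q$-parallel method} receives $h$, $L$, $\mu$, a starting point $x^0$ and
an independent random seed. In each round it submits $q$ points of $\R^d$ and is
told $f$ and $\nabla f$ at these points. After round $t$ it outputs a point $x^t$.
Submitted points and outputs are arbitrary measurable functions of the information
received so far.
\end{definition}

The case $q=1$ contains all randomized first-order methods. Proximal steps are free
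because $h$ is known. For quadratic $f$, a Hessian-vector product is a difference
of two gradients.

\begin{definition}
Fix $c,C>0$. A random pair $(f,x^0)$, together with a deterministic $h$, is
\emph{$(q,N)$-hard} if for every $q$-parallel method, with probability at least
$9/10$,
\begin{equation}\label{eq:hard}
F(x^t)-F_*\ \ge\ c\,e^{-C\mu t/L}\,\big(F(x^0)-F_*\big)>0,\qquad t=1,\dots,N,
\end{equation}
and if the dimension satisfies $d\le Cq\bar N^2\log^3(q\bar N)$, where
$\bar N=N+L/\mu$.
\end{definition}

We will compare \eqref{eq:hard} with the following upper bounds.

\begin{fact}[{\cite[Theorems 1 and 5]{kjh}}]\label{fact:upper}
Let $\gamma=1/L$. If \eqref{eq:PL} holds on $\{F\le F(x^0)\}$, each step of the PGM
multiplies $F-F_*$ by at most $4L/(4L+3\mu)$. If \eqref{eq:RPL} holds there, the
factor is at most $1-\mu/L$.
\end{fact}

The next fact is the usual Gaussian conditioning argument; see \cite{bm,ser}.

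\begin{fact}\label{fact:gauss}
Let $W$ be an $n\times n$ matrix with independent $\mathcal N(0,1)$ entries.
Products $Wu$ or $W^\top u$ are revealed one at a time, each chosen as a function
of the earlier products and of randomness independent of $W$. Let $X$ and $Z$ be
the spans of the vectors multiplied so far by $W$ and by $W^\top$, respectively. If
the next product is $Wu$ with $\|u\|=1$ and $u\perp X$, then $(I-P_Z)Wu$ has
conditional law $\mathcal N(0,I-P_Z)$. The symmetric statement holds for $W^\top$.
\end{fact}

Indeed, orthogonal components of a standard Gaussian vector are independent. By
induction, the unrevealed part $(I-P_Z)W(I-P_X)$ is conditionally distributed as it
would be for a fresh matrix.

\begin{fact}[see \cite{vershynin}]\label{fact:conc}
\begin{enumerate}
\item For $W$ as above, $\|W\|\le3\sqrt n$ with probability $1-e^{-\Omega(n)}$.
\item Let $w\in\R^n$ have independent centered coordinates, each supported in an
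interval of length $b$. For a fixed subspace $V$ of dimension at most $J$,
\[
\Pr\{\|P_Vw\|>s\}\le5^J\exp\big(-s^2/(2b^2)\big).
\]
\end{enumerate}
\end{fact}
The second part is Hoeffding's inequality at level $s/2$, applied on a $1/2$-net of
the unit sphere of $V$.

\section{Lower Bound under the PL Inequality}\label{sect3}

\begin{theorem}\label{thm:PL}
There are absolute constants $c,C>0$ with the following property. Let
$L,\mu,\Delta>0$ with $L/\mu\ge C$, and let $q,N\ge1$ be integers. Then there are a
deterministic box $B=[0,\bar x]\subset\R^d$ and a random quadratic $f$ such that,
with $h=\iota_B$ and $x^0=0$:
\begin{enumerate}
\item every realization satisfies Condition~\ref{con1}, the PL inequality
\eqref{eq:PL}, and $c\Delta\le F(0)-F_*\le\Delta$;
\item the instance is $(q,N)$-hard.
\end{enumerate}
\end{theorem}

We construct the instance, verify the PL inequality, and then show that a method
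uncovers at most one block of the solution per round.

\subsection{The Hard Quadratic}

Set $\theta=2^{-8}$ and $\delta=\theta/16$. Choose an absolute constant
$\Gamma_0>0$ such that
\begin{equation}\label{eq:Gamma}
10\sqrt{s\log(4e/s)}\le\delta/2+\Gamma_0s,\qquad 0<s\le2.
\end{equation}
This is possible because the left side is bounded and tends to $0$ with $s$. Put
$\Gamma=2\Gamma_0+1$ and $\Lambda=5\Gamma$.

The construction has a parameter $\kappa\ge2$, which will be proportional to
$L/\mu$. Define
\[
\rho=1-1/\kappa,\qquad\omega_i=\rho^i,\qquad T=N+1+\lceil\kappa\rceil,\qquad
J=(q+1)(N+1).
\]
There are $T$ blocks, each of size $n$. With $p=\delta^2/(4800\log n)$ and $k=pn$,
we take for $n$ the least integer $n\ge n_0$ such that
\begin{equation}\label{eq:n}
pk\ge1000\,(J\log n+T).
\end{equation}
The absolute constant $n_0$ is taken large enough for the estimates below. In
particular, $8\Lambda p\le\delta$ and $4/n\le p\le\delta/8$. We have $J,T\le n$ and
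$n=O((J+T)\log^3(J+T))$.

Let $z_1,\dots,z_T\in\{0,1\}^n$ have Bernoulli$(p)$ entries, and let
$W_2,\dots,W_T\in\R^{n\times n}$ have $\mathcal N(0,1)$ entries, all independent.
For $2\le i\le T$, define $M_i$ and $E_i$ by
\begin{equation}\label{eq:M}
M_i=\frac{(z_i-p\one)(z_{i-1}-p\one)^\top}{k}+\frac{10}{\sqrt n}W_i
=\frac{z_iz_{i-1}^\top}{k}+E_i.
\end{equation}
Write $x=(x_1,\dots,x_T)\in\R^{nT}$ as $x_i=\sqrt{\omega_i}\,\xi_i$. The box is
$B=\{x:\xi_i\in[0,1]^n\text{ for all }i\}$, and
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^T\omega_i\Big[\theta\,\one^\top\xi_i
+\frac{\Lambda}{2n}(\one^\top\xi_i)^2\Big]
-\omega_1z_1^\top\xi_1-\sum_{i=2}^T\omega_i\,\xi_i^\top M_i\xi_{i-1}.
\end{equation}

We call a realization \emph{regular} if the following hold for all admissible $i$:
\begin{itemize}
\item[(R1)] $k/2\le\|z_i\|_1\le2k$;
\item[(R2)] $\|E_iz_{i-1}\|_\infty\le\delta$ and $\|E_i^\top z_i\|_\infty\le\delta$;
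\item[(R3)] $|y^\top E_iy'|\le\psi(y)+\psi(y')$ for all $y,y'\in[-1,1]^n$, where
$\psi(y)=\delta\|y\|_1+\Gamma\|y\|_1^2/n$;
\item[(R4)] $\|M_i\|\le33$.
\end{itemize}

\begin{lemma}\label{lem:regular}
A realization is regular with probability at least $0.99$.
\end{lemma}
\begin{proof}
We show that each property fails with probability $O(1/n)$, using $T\le n$.
Chernoff's bound gives (R1) outside probability $2Te^{-k/8}$. We condition on
vectors $z_i$ that satisfy it. Then $\|z_i-p\one\|^2\le3k$, and (R4) follows from
Fact~\ref{fact:conc}. Moreover,
\[
E_i=H_i+\frac{10}{\sqrt n}W_i,\qquad
H_i=\frac1n\big(p\one\one^\top-z_i\one^\top-\one z_{i-1}^\top\big),
\]
and the entries of $H_i$ are at most $2/n$ in absolute value.

In (R2), the matrix $H_i$ contributes at most $4p\le\delta/2$ to each coordinate.
The Gaussian contribution has variance at most $200p$. It exceeds $\delta/2$ in
absolute value with probability at most $2e^{-\delta^2/(1600p)}=2n^{-3}$, and there
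are at most $2n^2$ coordinates.

For (R3), first let $y,y'\in\{0,\pm1\}^n$ and $r=\|y\|_1+\|y'\|_1\ge1$. There are
at most $(4en/r)^r$ such pairs for each $r$, and $y^\top W_iy'$ has variance at
most $r^2/4$. We claim that for all these pairs and all $i$,
\[
|y^\top W_iy'|\le r\sqrt{r\log(4en/r)}.
\]
This is trivial for $r=1$. By a union bound it fails with probability at most
$2T\sum_{r=2}^{2n}(r/(4en))^r=O(T/n^2)$. Together with \eqref{eq:Gamma}, the claim
gives $\frac{10}{\sqrt n}|y^\top W_iy'|\le\delta r/2+\Gamma_0r^2/n$.

For general $y,y'\in[-1,1]^n$, round each coordinate independently to $0$ or to its
sign, preserving its mean. The bilinear form is preserved in expectation. The
rounded total $\hat r$ satisfies $\E\hat r=r$ and $\E\hat r^2\le r^2+r$. For
$n\ge2\Gamma_0/\delta$ we obtain
\[
\frac{10}{\sqrt n}|y^\top W_iy'|\le\delta r
+\frac{2\Gamma_0}{n}\big(\|y\|_1^2+\|y'\|_1^2\big).
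\]
Adding $|y^\top H_iy'|\le(\|y\|_1^2+\|y'\|_1^2)/n$ proves (R3).
\end{proof}

\subsection{Verification of the PL Inequality}

For $x\in B$, let $U(x)=\sum_{i=1}^T\omega_i\|\xi_i-z_i\|_1$.

\begin{lemma}\label{lem:PL}
There is an absolute constant $K$ such that every regular realization satisfies
$\|\nabla^2f\|\le L_0:=\Lambda+66$ and, for all $x\in B$,
\begin{equation}\label{eq:geom}
\frac\theta2\,U(x)\le F(x)-F_*\le K\,U(x),\qquad
d(0,\partial F(x))^2\ge\frac{\theta^2}{4\kappa}\,U(x).
\end{equation}
In particular, \eqref{eq:PL} holds with the constant $\theta^2/(8K\kappa)$.
\end{lemma}
\begin{proof}
The Hessian is block tridiagonal. Its diagonal blocks are $\Lambda\one\one^\top/n$,
and its off-diagonal blocks are $-\sqrt\rho\,M_i$ and their transposes. Hence (R4)
gives the first claim.

Fix $x\in B$ and put
\[
e_i=\xi_i-z_i,\qquad a_i=-z_i^\top e_i,\qquad b_i=(\one-z_i)^\top e_i,\qquad
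r_i=\|e_i\|_1,\qquad s_i=z_i^\top\xi_i/k.
\]
Then $0\le a_i\le2k$, $b_i\ge0$, $r_i=a_i+b_i$ and $0\le s_i\le2$. Let
$s_i^*=\|z_i\|_1/k\in[1/2,2]$, and set $s_0=s_0^*=1$ and $a_0=0$. By \eqref{eq:M},
\begin{equation}\label{eq:split}
f(x)=\sum_{i=1}^T\omega_i\Big[-ks_{i-1}s_i+\theta\,\one^\top\xi_i
+\frac{\Lambda}{2n}(\one^\top\xi_i)^2\Big]
-\sum_{i=2}^T\omega_i\,\xi_i^\top E_i\xi_{i-1}.
\end{equation}
We have $\one^\top e_i=r_i-2a_i\ge-a_i$ and
$(\one^\top e_i)^2=r_i^2-4a_ib_i\ge r_i^2-8kb_i$. Therefore
\begin{equation}\label{eq:inhib}
m\|z_i\|_1\,\one^\top e_i+(\one^\top e_i)^2\ge r_i^2-8kr_i,\qquad m\in\{1,2\}.
\end{equation}

1. \emph{Function values.} Let $x^*$ be the point with $\xi_i=z_i$ for all $i$. We
compare the four kinds of terms in \eqref{eq:split} at $x$ and at $x^*$. The first
changes by
\[
k(s_{i-1}^*s_i^*-s_{i-1}s_i)=s_{i-1}^*a_i+s_ia_{i-1}\in[a_i/2,\ 2a_i+2a_{i-1}].
\]
The second changes by $\theta(r_i-2a_i)$. By \eqref{eq:inhib} and
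$8\Lambda p\le\delta$, the third changes by at least $2\Gamma r_i^2/n-\delta r_i$.
It changes by at most $\Lambda r_i$, since $r_i\le n$ and $4k\le n$. By (R2) and
(R3),
\[
|\xi_i^\top E_i\xi_{i-1}-z_i^\top E_iz_{i-1}|
\le\delta r_i+\delta r_{i-1}+\psi(e_i)+\psi(e_{i-1}).
\]
As $\omega_i\le\omega_{i-1}$, the last sum in \eqref{eq:split} changes by at most
$\sum_i\omega_i(4\delta r_i+2\Gamma r_i^2/n)$ in absolute value. Consequently,
\[
f(x)-f(x^*)\ge\sum_i\omega_i\big[(\tfrac12-2\theta)a_i+(\theta-5\delta)r_i\big]
\ge\frac\theta2U(x).
\]
Thus $x^*$ is the minimizer. The same estimates give the upper bound in
\eqref{eq:geom} with $K=5+\Lambda+2\Gamma$.

2. \emph{Subgradients.} Let $j\ge1$ be the first index with $s_j<1/4$, and define
\[
\chi_i=1\quad(i\le j),\qquad\chi_i=\max\{2^{j-i},1/\kappa\}\quad(i>j).
\]
If there is no such index, let $\chi_i=1$ for all $i$. In both cases
$1/\kappa\le\chi_i\le1$ and $\chi_i\le\chi_{i-1}\le2\chi_i$. Consider the vector
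$w=(\sqrt{\omega_i}\chi_ie_i)_{i\le T}$ and the number $V=\sum_i\omega_i\chi_ir_i$.
Then
\[
x-w\in B,\qquad\|w\|^2\le V,\qquad V\ge U(x)/\kappa.
\]

We differentiate \eqref{eq:split} along $w$. Since all $s_i$ and $a_i$ are
nonnegative, the derivative of $-ks_{i-1}s_i$ is at least $\chi_is_{i-1}a_i$. The
second term gives $\chi_i\theta(r_i-2a_i)$. By \eqref{eq:inhib}, the third gives at
least $\chi_i(5\Gamma r_i^2/n-\delta r_i)$. The derivative of
$\xi_i^\top E_i\xi_{i-1}$ is bounded in absolute value by
\[
\chi_i\delta r_i+\chi_{i-1}\delta r_{i-1}
+(\chi_i+\chi_{i-1})\big(\psi(e_i)+\psi(e_{i-1})\big).
\]
After multiplication by $\omega_i$, these bounds sum to at most
$\sum_i\omega_i\chi_i(2\delta r_i+5\psi(e_i))$. The terms in $r_i^2$ cancel, and
$8\delta=\theta/2$, so
\begin{equation}\label{eq:dir}
\langle\nabla f(x),w\rangle\ge\frac\theta2V
+\sum_i\omega_i\chi_i(s_{i-1}-2\theta)a_i.
\end{equation}

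The last sum is nonnegative. If $j$ does not exist, each of its terms is
nonnegative. Otherwise the terms with $i<j$ are nonnegative. The term $i=j$ is at
least $\omega_jk/32$, because $s_{j-1}\ge1/4$ and $a_j=\|z_j\|_1-ks_j\ge k/4$. The
remaining terms add up to at least
\[
-4\theta k\sum_{i>j}\omega_i\big(2^{j-i}+1/\kappa\big)\ge-8\theta k\,\omega_j
=-\omega_jk/32.
\]

Finally, let $\zeta\in\partial F(x)$. The vector $\zeta-\nabla f(x)$ is normal to
$B$ at $x$, and $x-w\in B$. Hence
$\|\zeta\|\sqrt V\ge\langle\zeta,w\rangle\ge\langle\nabla f(x),w\rangle\ge\theta V/2$.
This yields $\|\zeta\|^2\ge\theta^2V/4\ge\theta^2U(x)/(4\kappa)$.
\end{proof}

\subsection{One Block per Round}

In this subsection we do not condition on regularity. Let
\[
v_i=\frac{z_i-p\one}{\sqrt{p(1-p)}},\qquad\beta=\frac{1-p}{10\sqrt n},\qquad
A_i=\frac{\sqrt n}{10}M_i=W_i+\beta v_iv_{i-1}^\top.
\]
The coordinates of $v_i$ are independent, centered, and at most $p^{-1/2}$ in
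absolute value.

Fix a $q$-parallel method. We regard its output $x^t$ as an additional point
submitted in round $t+1$, so that at most $J$ points are submitted in $N+1$ rounds.
Let $V_{i,t}\subset\R^n$ be the span of the $i$-th blocks of the points submitted
in rounds $1,\dots,t$.

\begin{lemma}\label{lem:hide}
With probability at least $0.95$,
\begin{equation}\label{eq:hide}
\|P_{V_{i,t+1}}v_i\|^2\le k/5\qquad\text{for all }0\le t\le N
\text{ and }t+2\le i\le T.
\end{equation}
\end{lemma}
\begin{proof}
1. \emph{Reduction to noisy copies of the hidden vectors.} By \eqref{eq:f}, the
oracle answer at $x$ can be computed from $z_1$ and the products $A_ix_{i-1}$ and
$A_i^\top x_i$. In each block we orthonormalize the submitted vectors as they
arrive. It then suffices to provide $A_{i+1}u$ and $A_i^\top u$ for each new basis
vector $u$ of block $i$, whenever these matrices exist. We generate the products
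one at a time in a fixed order.

Consider $A_{i+1}u$, and let $Z$ be the span of the vectors already multiplied by
$A_{i+1}^\top$. The component $P_ZA_{i+1}u$ is determined by those earlier
products. By Fact~\ref{fact:gauss}, given all $v_i$ and the past, the other
component has the law of $(I-P_Z)y$, where $i'=i+1$ and
\begin{equation}\label{eq:obs}
y=\beta\langle v_i,u\rangle v_{i'}+g,\qquad g\sim\mathcal N(0,I_n)\text{ fresh}.
\end{equation}
The same holds for $A_i^\top u$ with $i'=i-1$. We may thus generate the entire run
from the seed, $z_1$ and the observations \eqref{eq:obs}, by a fixed rule that does
not otherwise involve the hidden vectors. Each basis vector of block $i$ causes one
observation in each neighboring block $i'$.

2. \emph{Rounding.} Let $\eta=n^{-2}$. For a basis vector $u$ of block $i$, let
$\ell(u)$ be a nonzero integer nearest to $\langle v_i,u\rangle/\eta$. Then
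\[
|\eta\ell(u)-\langle v_i,u\rangle|\le\eta,\qquad|\ell(u)|\le n^3.
\]
We replace $\langle v_i,u\rangle$ in \eqref{eq:obs} by $\eta\ell(u)$. This moves
each of at most $2JT$ Gaussian means by at most $\beta\eta\sqrt{n/p}$. By the chain
rule, the relative entropy between the two joint laws of the hidden vectors and the
run is at most $JT\eta^2/(100p)\le1/(100n)$. By Pinsker's inequality, their total
variation distance is at most $0.01$. We work with the rounded run from now on.

3. \emph{Samples drawn in advance.} Give each block $i$ an infinite supply of samples
\[
Y_{i,m}=\beta\eta\,v_i+g_{i,m},\qquad m=1,2,\dots,
\]
with independent standard Gaussian vectors $g_{i,m}$. When an observation with
integer $\ell$ is due in block $i$, add up the next $\ell^2$ unused samples of that
block and divide by $\ell$. Given the hidden vectors and the past, the result has
mean $\beta\eta\ell v_i$ and fresh standard Gaussian noise. This construction
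therefore realizes the rounded run.

Set $D=\lfloor kn^4\rfloor$ and fix $i\ge2$. Let $\mathcal H_i$ be the
$\sigma$-field generated by the seed, the hidden vectors and all samples of the
other blocks, and $Y_{i,1},\dots,Y_{i,D}$. Given $\mathcal H_i$, the coordinates of
$v_i$ are still independent. Let $\hat v_i=\E[v_i\mid\mathcal H_i]$.

We first bound $\hat v_i$. Write $v$ and $\hat v$ for one coordinate of $v_i$ and
$\hat v_i$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the corresponding
coordinates of the $D$ samples, given that the coordinate of $z_i$ is $1$ or $0$.
These are Gaussian laws with identity covariance. The squared distance between
their means is $D\beta^2\eta^2/(p(1-p))\le1/100$, so their chi-square divergence is
at most $e^{1/100}-1\le1/50$. By the Cauchy--Schwarz inequality and
$(1-p)\E_0\hat v^2\le\E\hat v^2$,
\[
\E\hat v^2=\E[v\hat v]=\sqrt{p(1-p)}\,(\E_1\hat v-\E_0\hat v)
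\le\sqrt{\frac{p(1-p)}{50}\E_0\hat v^2}\le\sqrt{\frac{p}{50}\E\hat v^2}.
\]
Hence $\E\|\hat v_i\|^2\le k/50$. The coordinates of $\hat v_i$ are independent and
$\hat v^2\le1/p$, so $\|\hat v_i\|^2$ has variance at most $k/(50p)$. Chebyshev's
inequality and \eqref{eq:n} give
\begin{equation}\label{eq:mean}
\Pr\{\|\hat v_i\|^2>k/20\}\le\frac{23}{pk}\le\frac{0.023}{T}.
\end{equation}

4. \emph{Removing adaptivity.} The vector $v_i$ enters the run in only two ways:
through the samples of block $i$, and through the at most $J$ integers $\ell(u)$
attached to basis vectors of block $i$. Take any list of $J$ nonzero integers in
$[-n^3,n^3]$, and replay the run with this list in place of those integers. Stop
the replay when it asks for $Y_{i,D+1}$ or when the run ends. Record the span of
the $i$-th blocks of all points submitted by then.

This produces a family $\mathcal V_i$ of at most $n^{4J}$ subspaces. Each is
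$\mathcal H_i$-measurable and has dimension at most $J$. We apply
Fact~\ref{fact:conc} conditionally on $\mathcal H_i$, with
$b^2=1/(p(1-p))\le2/p$. By \eqref{eq:n},
\begin{equation}\label{eq:fluct}
\Pr\Big\{\max_{V\in\mathcal V_i}\|P_V(v_i-\hat v_i)\|^2>k/20\Big\}
\le(5n^4)^Je^{-pk/80}\le n^{-4}.
\end{equation}
Now take a union bound over $i$ in \eqref{eq:mean} and \eqref{eq:fluct}. With
probability at least $0.96$,
\begin{equation}\label{eq:good}
\|P_Vv_i\|^2\le k/5\qquad\text{for all }i\ge2\text{ and }V\in\mathcal V_i.
\end{equation}

5. \emph{Induction on the rounds.} Assume \eqref{eq:good}. Call block $i$
\emph{quiet at time $t$} if rounds $1,\dots,t$ use at most $D$ of its samples.
Suppose a block $i\ge2$ is quiet at time $t$. Then the replay with the true
integers agrees with the run until the points of round $t+1$ have been submitted.
Thus $V_{i,t+1}$ lies in a member of $\mathcal V_i$, and
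$\|P_{V_{i,t+1}}v_i\|^2\le k/5$.

It remains to show that all blocks $i\ge t+2$ are quiet at time $t$. This is clear
for $t=0$. Let $t\ge1$ and $i\ge t+2$. Each neighbor $i'$ of $i$ satisfies
$i'\ge t+1\ge2$, so it is quiet at time $t-1$ by induction. Hence
$\|P_{V_{i',t}}v_{i'}\|^2\le k/5$. The number of samples of block $i$ used through
round $t$ is the sum of $\ell(u)^2$ over the bases of the spaces $V_{i',t}$. It is
at most
\[
\sum_{i'}\Big(\frac{2}{\eta^2}\|P_{V_{i',t}}v_{i'}\|^2+2J\Big)
\le\frac45kn^4+4J\le D.
\]
This completes the induction. Returning to the unrounded run costs probability at
most $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Take $\kappa=\theta^2L/(8KL_0\mu)$, which is at least $2$ if $C$ is large. Draw the
instance \eqref{eq:f} conditioned on being regular. By Lemmas~\ref{lem:regular} and
\ref{lem:hide}, for any method, \eqref{eq:hide} holds with probability at least
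$1-0.05/0.99>9/10$. Assume that it does.

Fix $t\le N$. If $x^t\notin B$, then $F(x^t)=+\infty$. Otherwise let $\xi_i$ be the
rescaled blocks of $x^t$. We claim that $\|\xi_i-z_i\|_1>k/16$ for all $i\ge t+2$.
If not, then $\|\xi_i-z_i\|\le\sqrt k/4$ for some such $i$. Since
$\xi_i\in V_{i,t+1}$ and $\|p\one\|=\sqrt{pk}$,
\[
\|P_{V_{i,t+1}}(z_i-p\one)\|\ge\|z_i-p\one\|-\|z_i-p\one-\xi_i\|
\ge\sqrt{k/2}-\sqrt k/4-2\sqrt{pk}\ge\sqrt k/4.
\]
This gives $\|P_{V_{i,t+1}}v_i\|^2\ge n/16>k/5$, contrary to \eqref{eq:hide}.

Since $\rho\ge1/2$ and $T-t-1\ge\kappa$, we have
$\sum_{i=t+2}^T\omega_i\ge\kappa\rho^t/8$. Also
$\kappa/4\le\sum_{i=1}^T\omega_i\le\kappa$ and $\rho\ge e^{-2/\kappa}$.
Lemma~\ref{lem:PL} now gives
\[
F(x^t)-F_*\ge\frac{\theta k\kappa}{256}e^{-2t/\kappa},\qquad
\frac{\theta k\kappa}{16}\le F(0)-F_*\le2Kk\kappa.
\]
These inequalities imply \eqref{eq:hard}.

It remains to rescale. Replace $f(x)$ by $(L/L_0)\sigma^2f(x/\sigma)$ and $B$ by
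$\sigma B$, where $\sigma>0$ is defined by $2Kk\kappa\sigma^2L/L_0=\Delta$. This
deterministic change preserves ratios of gaps. By Lemma~\ref{lem:PL}, the new
instance has smoothness constant $L$ and PL constant $\mu$. Its dimension is
$nT=O(q\bar N^2\log^3(q\bar N))$.
\end{proof}

\begin{remark}
Chains that release one block at a time are the standard source of lower bounds
\cite{cdhs20}, and geometrically decreasing scales were used for PL functions in
\cite{yfl}. Hiding a vector in a Gaussian matrix comes from \cite{ser}, where the
signal dominates the noise and is found after about $\log n$ products. Here the
noise dominates. Tracking posterior means follows the optimality proofs for
approximate message passing \cite{mw}, which treat a fixed number of iterations as
$n\to\infty$. Steps 2--5 above handle arbitrary methods and polynomially many
queries. Property (R3) is modeled on restricted eigenvalue conditions for nonconvex
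sparse regression \cite{lw}.
\end{remark}

Theorem~\ref{thm:PL} and Fact~\ref{fact:upper} determine the order of the optimal
complexity.

\begin{proposition}\label{prop:opt}
Let $\mu/L$ and $\varepsilon$ be below a suitable absolute constant, and let
$q\ge1$. Consider the problems of all dimensions that satisfy Condition~\ref{con1}
and \eqref{eq:PL}, with $h$ the indicator of a box containing $x^0$. The least
number $N$ of rounds in which a $q$-parallel method can guarantee
$F(x^N)-F_*\le\varepsilon(F(x^0)-F_*)$ with probability $1/2$ is
\[
\Theta\Big(\frac L\mu\log\frac1\varepsilon\Big),
\]
with absolute constants. The PGM with $\gamma=1/L$ attains this order with $q=1$.
\end{proposition}
\begin{proof}
The upper bound is Fact~\ref{fact:upper}. If $\varepsilon<c^2$ and
$N\le\frac{L}{2C\mu}\log\frac1\varepsilon$, then
$ce^{-C\mu N/L}\ge c\sqrt\varepsilon>\varepsilon$. By Theorem~\ref{thm:PL}, the
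method fails with probability at least $9/10$ on some realization.
\end{proof}

\textbf{Comparison.} The rates in \cite{kjh,ck} describe the PGM alone.
Proposition~\ref{prop:opt} shows that momentum, line searches, quasi-Newton
updates, randomization and parallel queries can improve them by at most a constant
factor in the worst case. The bound of \cite{yfl} has the same order, but it
concerns $h=0$, where it necessarily uses a nonquadratic function. Our dimension is
polynomial, so the theorem also excludes bounds such as
$(L/\mu)^{1-\alpha}d^{o(1)}\log(1/\varepsilon)$ with $\alpha>0$. This matters
because randomized searches for negative curvature cost factors of $\log d$
\cite{cdhs18}. Some growth of the dimension is necessary, since $d+1$ gradients
determine a quadratic up to a constant.

\section{Lower Bound under the RPL Inequality}\label{sect4}

An instance with a box constraint violates \eqref{eq:RPL} outside the box. We
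therefore lift it, using the forward-backward envelope of Patrinos and Bemporad
\cite{pb}.

Let $f$ be quadratic with Hessian $Q$, where $\|Q\|\le1$, and let $B=[0,\bar x]$.
Suppose that $F=f+\iota_B$ satisfies \eqref{eq:PL} with a constant $\mu'\le1$. Put
$w(x)=x-\frac12\nabla f(x)$, and let $x^+$ be the projection of $w(x)$ onto $B$.
With $S(x)=(w(x),\bar x-w(x))\in\R^{2d}$, define
\begin{equation}\label{eq:lift}
\tilde f(x,y)=f(x)-\tfrac14\|\nabla f(x)\|^2+\tau\|S(x)-y\|^2,\qquad
\Psi(x,y)=\tilde f(x,y)+g(y).
\end{equation}
We allow two choices: $\tau=2$ with $g(y)=2\|y_-\|^2$, and $\tau=1$ with
$g=\iota_{\{y\ge0\}}$.

\begin{lemma}\label{lem:lift}
For both choices the following hold.
\begin{enumerate}
\item The function $\tilde f$ is quadratic with $\|\nabla^2\tilde f\|\le24$. Its
value and gradient at a point can be computed from two successive oracle calls
for $f$.
\item $F(x^+)+\frac12\|x-x^+\|^2\le\min_y\Psi(x,y)\le F(x)$. In particular,
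$\min\Psi=F_*$.
\item $\Psi$ satisfies \eqref{eq:PL} with the constant $\mu'/42$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The map $S$ is affine, and its Jacobian satisfies $\|S'\|^2\le9/2$. Hence
$\|\nabla^2\tilde f\|\le\frac32+2\tau(\frac92+1)\le24$. The gradient requires
$\nabla f(x)$ and one product $Qu=\nabla f(x+u)-\nabla f(x)$.

2. For both choices,
$\min_y\{\tau\|S(x)-y\|^2+g(y)\}=\|S(x)_-\|^2=d(w(x),B)^2$. Therefore
\[
\varphi(x):=\min_y\Psi(x,y)
=\min_{x'\in B}\big\{f(x)+\langle\nabla f(x),x'-x\rangle+\|x'-x\|^2\big\}\le F(x).
\]
The minimum on the right is attained at $x^+$. With $r=x-x^+$, the difference
$\varphi(x)-F(x^+)=\|r\|^2-\frac12r^\top Qr$ lies between $\frac12\|r\|^2$ and
$\frac32\|r\|^2$.

3. Differentiation gives
\[
\nabla\varphi(x)=(2I-Q)r=\nabla f(x^+)+2(w(x)-x^+)\in\partial F(x^+).
\]
In particular $\|r\|\le\|\nabla\varphi(x)\|$. The PL inequality at $x^+$ then
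yields $\varphi(x)-F_*\le(2/\mu')\|\nabla\varphi(x)\|^2$.

Let $y(x)$ minimize $\Psi(x,\cdot)$, and let $(\zeta,\zeta')\in\partial\Psi(x,y)$.
Since $\Psi(x,\cdot)$ is $2\tau$-strongly convex,
\[
\|y-y(x)\|\le\|\zeta'\|/(2\tau),\qquad\Psi(x,y)-\varphi(x)\le\|\zeta'\|^2/4.
\]
Moreover, $\nabla\varphi(x)=\nabla_x\tilde f(x,y(x))=\zeta+2\tau S'^\top(y-y(x))$,
so $\|\nabla\varphi(x)\|\le\|\zeta\|+3\|\zeta'\|$. Combining these estimates gives
$\Psi(x,y)-F_*\le(21/\mu')(\|\zeta\|^2+\|\zeta'\|^2)$.
\end{proof}

\begin{theorem}\label{thm:RPL}
There are absolute constants $c,C>0$ such that, whenever $L/\mu\ge C$ and
$q,N\ge1$, there is a $(q,N)$-hard instance in variables $(x,y)$ with
$h(x,y)=\frac{L}{12}\|y_-\|^2$. Every realization satisfies Condition~\ref{con1}
and the RPL inequality \eqref{eq:RPL} for all $\gamma\in(0,2/L)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:PL} with smoothness constant $1$, PL constant
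$\mu'=1800\mu/L$, $\Delta=1$, $q+1$ points per round and $2N+2$ rounds. Lift this
instance with $\tau=2$, and start from $X^0=(0,y(0))$. The point $0$ is not
stationary for $F$, so Lemma~\ref{lem:lift} gives $F_*<\Psi(X^0)\le F(0)$.

A $q$-parallel method for $\Psi$ can be simulated on $F$. One round computes $X^0$,
and two rounds simulate each round of the method. Its output $X^t=(x^t,y^t)$ is
available after round $2t+1$, and one extra query in round $2t+2$ gives $(x^t)^+$.
Since $\Psi(X^t)\ge F((x^t)^+)$, the bound \eqref{eq:hard} for $F$ implies the same
bound for $\Psi$, with new absolute constants.

The regularizer $\tilde h(x,y)=2\|y_-\|^2$ has a $4$-Lipschitz gradient. Also,
$\mathcal G_\gamma(X)=\nabla\tilde f(X)+\nabla\tilde h(X-\gamma\mathcal G_\gamma(X))$.
For $\gamma<2/24$ it follows that
\[
\|\nabla\Psi(X)\|\le(1+4\gamma)\|\mathcal G_\gamma(X)\|
\le\tfrac43\|\mathcal G_\gamma(X)\|.
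\]
By Lemma~\ref{lem:lift}, \eqref{eq:RPL} holds with the constant $\mu'/75$.
Multiplying $\Psi$ by $L/24$ completes the proof.
\end{proof}

\textbf{Comparison.} Under the RPL inequality, the factor $1-\mu/L$ of \cite{kjh}
thus gives the optimal number of iterations up to an absolute constant, for small
$\mu/L$ and $\varepsilon$. This remains true when $f$ is quadratic and $h$ is known
and separable.

\section{Further Consequences}\label{sect5}

\subsection{The orthant and the $\ell_1$ norm}

The nonconvex example in \cite{kjh} is a very smooth loss plus an $\ell_1$ penalty.
A nonconvex quadratic plus an $\ell_1$ penalty is unbounded below, so in this case
we modify the quadratic far from the origin.

\begin{proposition}\label{prop:l1}
There are absolute constants $c,C>0$ such that, whenever $L/\mu\ge C$ and
$q,N\ge1$, each of the following classes contains a $(q,N)$-hard instance.
\begin{enumerate}
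\item Problems that satisfy Condition~\ref{con1} and \eqref{eq:PL}, with $h$ the
indicator of the nonnegative orthant.
\item For any prescribed $H>0$, problems with $h=\lambda\|\cdot\|_1$, with
$L$-Lipschitz $\nabla f$ and $H$-Lipschitz $\nabla^2f$, that satisfy \eqref{eq:PL}
on $\{F\le F(x^0)\}$. Here $\lambda$ is a suitable number depending on
$L,\mu,q,N,H$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use \eqref{eq:lift} with $\tau=1$ and with $\mu'$ a large absolute multiple of
$\mu/L$. The simulation in the proof of Theorem~\ref{thm:RPL} shows that $\Psi$ is
hard. We modify $\Psi$ while keeping an absolute smoothness constant and the PL
constant $\mu'/42$. A final multiplication by an absolute multiple of $L$ then
gives the stated constants.

1. Substitute $x=x'-x''$ with $x',x''\ge0$. This at most doubles the norm of the
Hessian. A partial derivative $\zeta_a$ with respect to $x$ becomes a pair
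$(\zeta_a+\nu',-\zeta_a+\nu'')$, where $\nu',\nu''\le0$ come from the normal cone.
One entry of this pair is at most $-|\zeta_a|$, so the PL constant does not
decrease.

2. Write $X=(x,y)$ and $\bar X=(x,y_+)$. The coefficients of $\tilde f$ and the
point $X^0$ are bounded uniformly over the realizations. By
Lemma~\ref{lem:lift}(2) and strong convexity in $y$, the set
$\{\Psi\le\Psi(X^0)\}$ lies in a ball about the origin of deterministic radius
$R_0$. Fix a smooth function $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,1]$
and equals $1$ on $[2,\infty)$. For $R>R_0+1$ and $s=(R\one,0)$, let
\[
\hat F(X)=\tilde f(X)+25\|X\|^2\vartheta(\|X\|/R)+2\lambda\|(X+s)_-\|_1.
\]
In the variable $Y=X+s$, the last term is $\lambda\|Y\|_1-\lambda\one^\top Y$. The
middle term has Hessian $O(1)$ and third derivative $O(1/R)$, with absolute
constants. So $\hat F$ has the required form when $R$ is large, and its oracle can
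be computed from that of $\tilde f$.

Let $\hat F(X)\le\hat F(X^0)=\Psi(X^0)$. For large $R$, the middle term forces
$\|X\|\le2R$. Let $K_R\ge1$ be a deterministic bound for $|\tilde f|$ and
$\|\nabla\tilde f\|$ on this ball, and take $\lambda=2K_R$. Then
\[
\|y_-\|_1\le1,\qquad\Psi(\bar X)\le\tilde f(X)+K_R\|y_-\|\le\hat F(X).
\]
Hence $\|X\|\le R_0+1<R$, and $\hat F=\tilde f+2\lambda\|y_-\|_1$ near $X$. It also
follows that $\min\hat F=\min\Psi$, and that \eqref{eq:hard} passes from $\Psi$ to
$\hat F$ through the map $X\mapsto\bar X$.

If $y\ge0$, then $\partial\hat F(X)\subset\partial\Psi(X)$, and the PL inequality
is inherited. Otherwise every subgradient has norm at least $2\lambda-K_R=3K_R$,
while the gap is at most $2K_R$. The PL inequality holds in this case too.
\end{proof}

\subsection{Stationary points}

\begin{proposition}\label{prop:stat}
Let $L,\Delta>0$ and $q,N\ge1$. There are a box in dimension
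$O(qN^2\log^3(2qN))$ and a random quadratic on it, with $\|\nabla^2f\|\le L$ and
$F(0)-F_*\le\Delta$, such that every $q$-parallel method satisfies
\[
\|\mathcal G_{1/L}(x^N)\|^2\ge c'L\Delta/N
\]
with probability at least $9/10$. Here $c'>0$ is an absolute constant.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:PL} with $\mu=L/(C(N+1))$ and $N+1$ rounds. Use the last
round to compute $x'=x^N-\mathcal G_{1/L}(x^N)/L$. With probability at least
$9/10$, we have $F(x')-F_*\ge c^2\Delta/e$. The vector
$\mathcal G_{1/L}(x^N)+\nabla f(x')-\nabla f(x^N)$ belongs to $\partial F(x')$ and
has norm at most $2\|\mathcal G_{1/L}(x^N)\|$. The claim follows from \eqref{eq:PL}.
\end{proof}

The classical $O(L\Delta/\varepsilon^2)$ bound of the PGM is therefore optimal in
order for box-constrained quadratic programs. This extends the deterministic
barrier of \cite{barrier} for gradient calls to randomized and parallel methods.

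\section{Conclusion}\label{sect6}

For ill-conditioned nonconvex composite problems in high dimension, the PGM has the
optimal order of complexity under both the PL and the RPL inequality, even when the
smooth part is quadratic and the regularizer is known and separable. The
acceleration that extra smoothness provides for unconstrained PL functions thus has
no dimension-free counterpart in the presence of a box constraint.

We have not optimized the absolute constants, and our lower bounds do not cover
$\mu$ comparable to or larger than $L$. We also leave open whether dimension
$O(qN)$ suffices, and how the complexity for quadratics depends on a bound on the
negative curvature that is much smaller than $L$.

\end{document}
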